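# When Does dlADMM Train the Network? A Sharp Threshold on the Decay of Its Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

The deep learning Alternating Direction Method of Multipliers (dlADMM) minimizes a relaxed objective in which the hidden activations are free variables. These variables are discarded after training. What does the objective curve say about the network that remains? We answer this for unregularized cross-entropy training of ReLU and leaky ReLU networks with $L\ge2$ layers, for all data, widths and relaxation parameters. A limit of zero proves nothing, but the speed of decay does, and the threshold is
$$\vartheta_L(k)=k^{-1+1/L}(\log k)^{2/L}.$$
If the objective eventually stays below a small multiple of $\vartheta_L(k)$, the true training loss tends to zero. At every depth there are ReLU runs whose objective has exactly the order $\vartheta_L(k)$ while the network remains constant. With step parameters scaled to the layer norms, we also prove a rate gap: any run that beats the threshold decays like $1/k$, up to logarithmic factors. As an application, dlADMM fits linearly separable binary data with one leaky ReLU hidden layer whenever its objective drops below the loss of the best constant classifier.

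## 1 Introduction

Splitting methods train a neural network by giving each layer its own variables and penalizing the mismatch between layers. The dlADMM algorithm of Wang, Yu, Chen and Zhao [1] updates these variables in a backward pass and a forward pass. Its authors support it with a theorem on convergence to critical points and with plots of a decreasing objective. Their experiments use ReLU, cross-entropy and a mismatch weight $\nu=10^{-6}$, and report no regularizer.

We ask when such a curve shows that the network has been trained. There are three obstacles. **1. The objective is not the training loss.** Large weights can amplify a small mismatch into a correct prediction that the network itself does not make. **2. Critical points do not describe successful runs.** In this setting every critical point is a constant classifier (Proposition 1), and the coercivity assumption of [1] fails. **3. The two passes need not agree.** The pre-activation subproblem is nonconvex, so its backward and forward solutions can lie on different branches of the activation.

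Our contributions are the following.

- We bound the eventual number of training errors by a constant times $(\limsup_k F_k/\vartheta_L(k))^L$, where $F_k$ is the objective after $k$ iterations. The constant is independent of the data and the widths.
- For scaled step parameters, we classify all runs. No run has a decay exponent strictly between $1-1/L$ and $1$.
- We show that the threshold is sharp up to a constant factor, including its power of the logarithm.
- We use the rate gap to prove a training guarantee on separable data at every fixed $\nu>0$ and every width.

Section 2 discusses earlier work and Section 3 recalls the algorithm. Section 4 proves the certificate and the rate gap. Section 5 gives the sharpness result and the application, and Section 6 concludes. Longer proofs are in the supplementary materials.

## 2 Related Work

Three lines of research are relevant.

**Convergence of splitting methods:** Quadratic relaxations of network training go back to Carreira-Perpiñán and Wang [4] and Taylor et al. [3]. The analyses of dlADMM [1, 2] assume coercivity, and their $o(1/k)$ rate concerns the smallest squared step. Convergence to critical points has also been studied for block coordinate descent [5], ADMM with smooth activations [6], alternating minimization [7], multiaffine ADMM [8, 9] and orthogonal networks [10]. These results concern finite limit points. The runs that matter here have none.

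**The gap between a relaxation and its network:** Zach and Estellers [11] observed that lifted training tends to produce nearly linear networks. The closest earlier result is due to Innocenti et al. [12]. For deep linear networks, they showed that the predictive coding energy, minimized over the activations, is a square loss rescaled by products of the weights. Wide limits are studied in [13]. Their rescaling is the mechanism behind our slow runs. Sohl-Dickstein and Kawaguchi [14] pointed out that auxiliary variables can move bad minima to infinity. We know of no earlier rate criterion that separates such runs from successful ones.

**Unregularized cross-entropy dynamics:** Lyu and Li [15] showed that gradient flow on a homogeneous network has loss of order $1/t$, up to logarithms, once the loss is below $\log2$. Ji et al. [16] treat unconstrained features under the same condition. That rate can fail for the relaxed objective, and we determine when it is recovered. We borrow from [15] the use of margins to compare norm growth with loss decay. We also use the rescaling identity behind the balance laws of Du et al. [17], and a perceptron-type test vector as in Brutzkus et al. [18].

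## 3 The dlADMM Algorithm

### 3.1 Problem Formulation

The $N$ inputs are the columns of $a_0=x$, and the labels are $y_i\in\{1,\dots,n_L\}$ with $n_L\ge2$. The activation is $f(t)=\max(t,st)$ with $0\le s<1$, so $s=0$ is ReLU. Norms are Frobenius norms and $\circ$ is the entrywise product.

**Table 1: Notation**

| Notation | Description |
|---|---|
| $W_l\in\mathbb R^{n_l\times n_{l-1}}$, $b_l\in\mathbb R^{n_l}$ | Weights and biases |
| $z_l,a_l\in\mathbb R^{n_l\times N}$ | Free pre-activations and activations |
| $q_l=W_la_{l-1}+b_l\mathbf 1^T$ | Output of the $l$-th linear map |
| $r_l=z_l-q_l$, $e_l=a_l-f(z_l)$ | Residuals |
| $\omega_l=1+\lVert W_l\rVert$, $\alpha_l=1+\lVert a_l\rVert$ | Layer sizes |
| $S=\sum_{l=1}^L(\omega_l\alpha_{l-1}+\lVert b_l\rVert)$ | Total size |
| $\hat z_1=q_1$, $\hat z_{l+1}=W_{l+1}f(\hat z_l)+b_{l+1}\mathbf 1^T$ | The true network |

The loss is $R(z)=-\sum_i\log p_{y_ii}$, where the $i$-th column of $p$ is the softmax of the $i$-th column of $z$.

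**Problem 1 (Training).** Minimize $R(\hat z_L)$ over $W,b$.

**Problem 2 (Relaxation).** For a fixed $\nu>0$, minimize $R(z_L)+P$ subject to $r_L=0$, where
$$P=\frac\nu2\sum_{l<L}\big(\|r_l\|^2+\|e_l\|^2\big).$$

These are the two problems of [1] without regularizers. The augmented Lagrangian is
$$L_\rho=R(z_L)+P+\langle u,r_L\rangle+\frac\rho2\|r_L\|^2 .$$

**Proposition 1 (Critical Points).** *Suppose that every class occurs. At any critical point of $L_\rho$, in the limiting or the Clarke sense, all rows of $W_L$ are equal.*

*Proof.* Put $\lambda_l=\nu r_l$ for $l<L$, and $\lambda_L=u=-\nabla R(z_L)$. Stationarity gives
$$\lambda_la_{l-1}^T=0,\qquad \lambda_l\mathbf 1=0,\qquad \nu e_l=W_{l+1}^T\lambda_{l+1},\qquad r_l=\sigma_l\circ e_l,$$
where $\sigma_l\circ z_l=f(z_l)$. Hence $\langle r_l,q_l\rangle=\langle e_l,a_l\rangle=0$ and $\langle r_l,z_l\rangle=\langle e_l,f(z_l)\rangle$ for $l<L$. Therefore
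$$\|r_l\|^2+\|e_l\|^2=\langle r_l,z_l-q_l\rangle+\langle e_l,a_l-f(z_l)\rangle=0.$$
So $W_L^Tu=0$. This says that row $y_i$ of $W_L$ is a convex combination of all the rows, with the strictly positive weights $p_{ji}$. Applying this to a row of largest norm shows that all rows coincide. ∎

### 3.2 The Backward-Forward Updates

One iteration of dlADMM performs the following updates in order.

1. Update $z_L,b_L,W_L$.
2. For $l=L-1,\dots,1$, update $a_l,z_l,b_l,W_l$.
3. For $l=1,\dots,L-1$, update $W_l,b_l,z_l,a_l$.
4. Update $W_L,b_L,z_L$, and set $u\leftarrow u+\rho r_L$.

The updates of $z_l$ and $b_l$ minimize $L_\rho$ exactly, with ties broken arbitrarily. A block $v\in\{W_l,a_l\}$ moves by $d=-\nabla_vL_\rho/t$, where the division is entrywise. Backtracking increases the positive step array $t$ from a trial value until
$$L_\rho(v+d)\le L_\rho(v)+\langle\nabla_vL_\rho,d\rangle+\tfrac12\langle t\circ d,d\rangle .$$
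Every iteration ends with $u=-\nabla R(z_L)$. Discarding one iteration if necessary, we assume this at $k=0$ too.

Let $F_k$ be the value of $L_\rho$ after $k$ iterations, and put $D_k=F_k-F_{k+1}$ and $\delta_k=\sqrt{D_k}$. Let $E_k=R(\hat z_L^k)$ be the true training loss. Let $M_k$ be the number of samples that the true network misclassifies, counting ties as errors.

## 4 Convergence Analysis

### 4.1 Assumptions

**Assumption 1 (Backtracking).** $\rho\ge1$, and all entries of all step arrays are at least some $c_0>0$.

The gradient of $R$ has Lipschitz constant $H=1/2$. So this covers the range $\rho>2H$ of [1], with any fixed trial values.

**Assumption 2 (Scaled Steps).** The entries of each step array lie in $[c_0\alpha_{l-1}^2,c_1\alpha_{l-1}^2]$ for $W_l$, and in $[c_0\omega_{l+1}^2,c_1\omega_{l+1}^2]$ for $a_l$. The sizes are evaluated at the time of the update.

The trial values are left open in [1]. The choices $c_0\alpha_{l-1}^2$ and $c_0\omega_{l+1}^2$ ensure Assumption 2 for any $c_0>0$, because the block Hessians are bounded by constant multiples of these quantities. We do not assume bounded iterates.

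### 4.2 Key Properties

The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the data, the architecture, $\nu,\rho,c_0,c_1$, and an upper bound $\bar F$ on the objective. The letter $B$ denotes constants that may also depend on the run.

**Property 1 (Sufficient Descent).** *We have $D_k\ge0$. Each update in iteration $k+1$ changes $W_l,b_l,a_l,q_l,z_L$ and $u$ by $O(\delta_k)$, and $\|W_l^{k+1}-W_l^k\|\le2\delta_k/\sqrt{c_0}$. Moreover,*
$$F_k\ge P^k+\max\{R(q_L^k),\tfrac12R(z_L^k)\},\tag{1}$$
$$F_k\lesssim P^{k+1}+R(z_L^{k+1})+D_k.\tag{2}$$
*Under Assumption 2, also $|S_{k+1}-S_k|\lesssim\delta_k$.*

By (1), the correct entry in each column of $q_L^k$ exceeds every other entry by at least
$$\mu_k=-\log(e^{F_k}-1).$$
This margin is nondecreasing in $k$, and it is positive when $F_k<\log2$.

In the next two properties, variables are taken at the end of iteration $k+1$. We write $R=R(z_L)$, $\delta=\delta_k$ and $D=D_k$. Since $S_k\asymp S_{k+1}$, either may be used for $S$. Put $\lambda_L=u$. For $l<L$, let $\lambda_l$ be the value of $\nu r_l$ just after the backward update of $z_l$.

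**Property 2 (Approximate Stationarity).** *For $l\le L$,*
$$\|\lambda_l\mathbf 1\|\lesssim\delta,\qquad\|\lambda_la_{l-1}^T\|\lesssim\alpha_{l-1}\delta.\tag{3}$$
*For $l<L$, there is a matrix $\sigma_l$ with entries in $[s,1]$ such that*
$$\|\nu e_l-W_{l+1}^T\lambda_{l+1}\|\lesssim\omega_{l+1}\delta,\qquad\|\lambda_l-\nu\sigma_l\circ e_l\|\lesssim\delta,\tag{4}$$
$$\|r_l\|\le\|e_l\|+O(\delta),\qquad\|e_l\|^2\le\langle e_l,a_l-\sigma_l\circ q_l\rangle+O(S\delta).\tag{5}$$

This holds even when the two passes choose different branches.

**Property 3 (Objective Bounds).** *We have*
$$P\lesssim S\delta,\qquad P\lesssim S^{2L-2}(R^2+D).\tag{6}$$
*If $F_k<\log2$, then also*
$$\mu_kR\lesssim S\delta.\tag{7}$$

**Theorem 1.** *Assumption 1 implies Property 1. Assumptions 1 and 2 together imply Properties 2 and 3.*

The proof is in Supplement B. The next theorem reads the quality of the true network from the objective curve alone. It does not need Assumption 2.

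**Theorem 2 (Training Certificate).** *Under Assumption 1, suppose that $\kappa=\limsup_kF_k/\vartheta_L(k)$ is finite. There is a constant $A_L$, depending only on $L$, such that*
$$\limsup_kM_k\le\Theta:=\frac{A_L\,\kappa^L}{\nu c_0^{L-1}}.$$
*If $\Theta<1$, then $E_k\to0$.*

*Proof.* Since $f$ is 1-Lipschitz,
$$\|\hat z_{l+1}-q_{l+1}\|\le\|W_{l+1}\|\big(\|\hat z_l-q_l\|+\|r_l\|+\|e_l\|\big).$$
Iterating from $\hat z_1=q_1$, and using Cauchy–Schwarz and (1), gives
$$\xi_k:=\|\hat z_L^k-q_L^k\|\le2\,\omega_2\cdots\omega_L\sqrt{(L-1)F_k/\nu}.\tag{8}$$
When $\mu_k>0$, each misclassified sample contributes at least $\mu_k^2/2$ to $\xi_k^2$. Also $\log R$ is 2-Lipschitz by Lemma 1. Hence
$$M_k\le2\xi_k^2/\mu_k^2,\qquad E_k\le F_ke^{2\xi_k}.\tag{9}$$
Property 1 and Lemma 3(a) give
$$\limsup_k\frac{\omega_l^k}{(k\log^2k)^{1/(2L)}}\le\frac{2\sqrt{\kappa/c_0}}{1-2^{-1/(2L)}}.$$
Now $(k\log^2k)^{(L-1)/L}\vartheta_L(k)=\log^2k$. So (8) yields $\limsup\xi_k^2/\log^2k\le\Theta/16$ for a suitable $A_L$. Finally, $F_k\le k^{-1/2+o(1)}$, so $\mu_k\ge(\frac12-o(1))\log k$. Both claims follow from (9). ∎

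With scaled steps, a run that beats the threshold accelerates.

**Theorem 3 (Rate Gap).** *Under Assumptions 1 and 2, there are constants $\gamma,\varepsilon,p>0$, independent of the run, such that every run is of exactly one of the following types.*

1. ***Stalled:*** *$F_k\ge\log2$ for all $k$.*
2. ***Slow:*** *$\limsup_kF_k/\vartheta_L(k)\ge\varepsilon$, and for all large $k$,*
$$F_k\le k^{-\gamma},\qquad S_k\ge F_k^{-1/(2L-2)}.$$
3. ***Fast:*** *$\limsup_k kF_k>0$, and for all large $k$,*
$$F_k\le\frac{(\log k)^p}{k},\qquad S_k\le(\log k)^p,\qquad M_k=0,\qquad E_k\le(1+o(1))F_k.$$

*In particular, the decay exponent $\liminf_k\log(1/F_k)/\log k$ lies in $\{0\}\cup[\gamma,1-1/L]\cup\{1\}$.*

*Proof.* The three types exclude one another. Consider a run that is not stalled. We may restrict to indices with $F_k<\log2$ and take $\bar F=1$. Put $\ell_k=\log(1/F_k)$, and note that
$$D_k/F_k\le\min\{1,\ell_{k+1}-\ell_k\}.$$

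**Step 1: polynomial decay.** Equations (2), (6) and (7) give $F_k\lesssim(1+1/\mu_k)S_k\delta_k$. In particular $\delta_k>0$. By Property 1,
$$\log\frac{S_{k+1}}{S_k}\lesssim\frac{\delta_k}{S_k}=\frac{F_k}{S_k\delta_k}\cdot\frac{D_k}{F_k}.\tag{10}$$
The first factor on the right is bounded, because $\mu_k$ is positive and nondecreasing. Summing gives $S_k\le BF_k^{-C}$ for some $C$. Hence $D_k\ge F_k^{2+2C}/B$, and Lemma 3(b) gives $F_k\le Bk^{-1/(1+2C)}$.

Thus eventually $F_k\le1/4$, and then $\mu_k\ge1$. Repeating the argument from that index makes $C$ independent of the run. Any $\gamma<1/(1+2C)$ will do.

**Step 2: a sharper inequality.** Let $F_k\le1/4$. Then
$$\ell_k\le2\mu_k\lesssim\|q_L^k\|\lesssim S_k.\tag{11}$$
Put $X=S_k\delta_k/\ell_k$ and $\chi_k=S_k^{L-1}\sqrt{F_k}$. By (7) and (11), both $R(z_L^{k+1})$ and $\delta_k$ are $O(X)$. So (2) and the second bound in (6) give $F_k\lesssim S_k^{2L-2}X^2+X$. Dividing by $F_k$ gives $1\lesssim\chi_k^2(X/F_k)^2+X/F_k$, and therefore
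$$\frac{F_k}{S_k\delta_k}\lesssim\frac{1+\chi_k}{\ell_k}.\tag{12}$$
By (10), there is a constant $C_1\ge1$, independent of the run, such that
$$\log\frac{S_{k+1}}{S_k}\le C_1\frac{1+\chi_k}{\ell_k}\cdot\frac{D_k}{F_k}.\tag{13}$$
We show that the type of the run is decided by whether it ever passes the test
$$\ell_k\ge4LC_1(1+\chi_k).\tag{14}$$

**Step 3: a run that passes is fast.** If (14) holds at $k$, then $F_k\le1/4$, and (13) gives
$$\log\frac{\chi_{k+1}}{\chi_k}\le\Big(\frac{L-1}{4L}-\frac12\Big)(\ell_{k+1}-\ell_k)\le-\frac14(\ell_{k+1}-\ell_k).$$
So (14) persists, and $\chi_k\to0$ because $\ell_k\to\infty$. By (8), $\xi_k\lesssim\chi_k\to0$. The claims about $M_k$ and $E_k$ follow from (9).

Once $\chi_k\le1$, we use (13) and the inequality $t\le2\log(1+t)$ on $[0,1]$ to obtain
$$\log(S_{k+1}/S_k)\le4C_1\log(\ell_{k+1}/\ell_k).$$
Thus $S_k\le B\ell_k^{4C_1}$, and (12) gives $D_k\ge F_k^2/(B\ell_k^{8C_1})$. If $F_{2k}\ge1/k$, then $\ell_j\le\log k$ for all $j\le2k$, so Lemma 3(b) gives $F_{2k}\le B(\log k)^{8C_1}/k$. This proves the bound on $F_k$. The bound on $S_k$ follows from Lemma 3(a), after enlarging $p$.

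If $kF_k\to0$, Lemma 3(a) would give $S_k=o(\log k)$. This contradicts (11).

**Step 4: a run that never passes is slow.** Since $\ell_k\to\infty$ and (14) fails, eventually $\chi_k\ge1$. This is the stated bound on $S_k$. Suppose that $\kappa=\limsup F_k/\vartheta_L(k)$ is finite. Property 1 and Lemma 3(a) give
$$\limsup_k\chi_k/\log k\lesssim\kappa^{L/2},$$
whereas $\liminf\ell_k/\log k\ge1/2$. So (14) would eventually hold if $\kappa$ were below a fixed $\varepsilon>0$. ∎

## 5 Case Studies

### 5.1 The Limit of the Objective

For every dataset and architecture, some runs have $F_k\to0$. Let the first row of $a_{L-1}$ be $(ty_i)_i$, the first column of $W_L$ be $(Tj/t)_j$, and $b_L=(-Tj^2/2)_j$. Set all other weights, biases and hidden variables to zero, and take $z_L=q_L$. Every margin is at least $T/2$, and $P=\frac\nu2t^2\sum_iy_i^2$. For large $T$ and small $t$ we get $F_0<\log2$, so $F_k\to0$ under Assumptions 1 and 2. This holds even if identical inputs carry different labels, in which case the run must be slow.

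Fast runs exist whenever some network classifies the data correctly. Multiply its last layer by $T$ and initialize by a forward pass. Then $F_0$ is exponentially small in $T$ while $S_0$ grows at most linearly, so (14) holds for large $T$.

### 5.2 Sharpness of the Threshold

Write $\vartheta_m(k)=k^{-1+1/m}(\log k)^{2/m}$ for any $m\ge2$.

**Theorem 4 (Sharpness).** *Let $2\le m\le L$, $\nu>0$ and $\rho\ge1$. Take a ReLU network with $n_1=\dots=n_L=2$, and any two inputs with different labels. There is a run satisfying Assumptions 1 and 2 such that $\hat z_L^k=0$ for all $k$, while $F_k/\vartheta_m(k)$ stays between two positive constants for $k\ge2$. Backtracking from constant trial values generates such a run.*

The proof is in Supplement C. The case $m=L$ shows that no function of larger order can replace $\vartheta_L$ in Theorems 2 and 3. The other cases show that all the exponents $1/2,2/3,\dots,1-1/L$ occur at depth $L$.

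### 5.3 Separable Data

Theorem 4 shows that a ReLU network can fail on two separable points while the objective tends to zero. With one hidden layer, any positive leak prevents this.

**Theorem 5 (Training Guarantee).** *Let $L=2$, $n_2=2$ and $s>0$, and let Assumptions 1 and 2 hold. Suppose that both classes occur and are strictly separated by a hyperplane. Let $E_{\rm const}$ be the least loss of a constant classifier. If $F_k<E_{\rm const}$ for some $k$, then the run is fast.*

The proof, in Supplement D, obtains a decay exponent above $1/2$ and then applies the rate gap. Neither $\nu$ nor the width is restricted.

## 6 Conclusion and Future Work

In unregularized cross-entropy training, a vanishing dlADMM objective does not show that the network has been trained. Decay faster than $k^{-1+1/L}(\log k)^{2/L}$ does, and this threshold is sharp at every depth. With scaled steps, such decay improves automatically to nearly $1/k$.

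The results are asymptotic and assume $\rho\ge1$. They do not cover the much smaller penalties used in the accuracy experiments of [1]. We do not claim that every slow run misclassifies. It remains open whether the exponents in Theorem 4 are the only slow ones, and whether the rate gap holds without Assumption 2.

# Supplementary Materials

## A Lemmas for the Proofs

**Lemma 1.** *Put $g_i=1-p_{y_ii}$ and $G=\sum_ig_i$. Then $\|\nabla R\|\le2G\le2R$, and $R\lesssim G$ whenever $R\le2\bar F$. Moreover, $\nabla R$ is $\frac12$-Lipschitz, $\|\nabla R\|^2\le R$, and*
$$\|\nabla R(z')-\nabla R(z)\|^2\le R(z')-R(z)-\langle\nabla R(z),z'-z\rangle\le\tfrac14\|z'-z\|^2.$$

*Proof.* The $i$-th column of $\nabla R$ has $\ell_1$ norm $2g_i$. Also $g_i=1-e^{-R_i}$, where $R_i$ is the loss of sample $i$. This gives the first assertions.

The Hessian of one sample is $\operatorname{diag}(p)-pp^T$. It is positive semidefinite, with absolute row sums $2p_j(1-p_j)\le1/2$. The display is the standard pair of inequalities for a convex function with $\frac12$-Lipschitz gradient [19, Theorem 2.1.5]. Taking $z'=z-2\nabla R(z)$ and using $R(z')\ge0$ gives $\|\nabla R\|^2\le R$. ∎

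**Lemma 2.** *Let $q,q',a\in\mathbb R$. Let $z$ minimize $(z-q)^2+(a-f(z))^2$, and let $z'$ minimize the same expression with $q'$ in place of $q$. Put $r=z-q$, $r'=z'-q'$ and $e=a-f(z)$. Then $|r|\le|e|$, and some $\sigma\in[s,1]$ satisfies*
$$|r'-\sigma e|\le|q-q'|,\qquad e^2\le e(a-\sigma q).$$

*Proof.* The graph $\Gamma$ of $f$ is the boundary of the epigraph, which is a convex cone. The vector $(-r,e)$ joins a nearest point of $\Gamma$ to $(q,a)$.

If $(q,a)$ lies on or below $\Gamma$, this vector is an outward normal of the epigraph. If $(q,a)$ lies above $\Gamma$ at distance $d$, the nearest point is its orthogonal projection onto one of the two bounding lines. In that case
$$(r,e)=d\,(t,1)/\sqrt{1+t^2},\qquad t\in\{s,1\}.$$
In both cases $r=\sigma_0e$ with $\sigma_0\in[s,1]$, so $|r|\le|e|$. Since $\Gamma$ is a cone, $(-r,e)$ is orthogonal to the nearest point. Hence $e(a-\sigma_0q)=r^2+e^2$.

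It follows that $\sigma=\sigma_0$ works whenever $|r-r'|\le|q-q'|$. This holds if neither $(q,a)$ nor $(q',a)$ lies above $\Gamma$, since the identity minus a convex projection is nonexpansive. It also holds if exactly one lies above $\Gamma$, since the segment between them then meets $\Gamma$ and so $|r|+|r'|\le|q-q'|$.

Suppose that both lie above $\Gamma$, with parameters $(d,t)$ and $(d',t')$. Put
$$\sigma=t'\sqrt{(1+t^2)/(1+t'^2)}.$$
For all four choices of $(t,t')$ we have $\sigma\in[s,1]$. Also $|r'-\sigma e|\le|d-d'|\le|q-q'|$. Finally, $a-\sigma q\ge a-f(q)\ge d\ge e>0$. ∎

**Lemma 3.** *Let $F_k$ be positive and nonincreasing.*

*(a) We have $\sum_{j<k}\delta_j\le\delta_0+\sum_{2^i<k}\sqrt{2^iF_{2^i}}$. In particular, if $\kappa=\limsup F_k/\vartheta_m(k)$, then*
$$\limsup_k\frac{\sum_{j<k}\delta_j}{(k\log^2k)^{1/(2m)}}\le\frac{\sqrt\kappa}{1-2^{-1/(2m)}}.$$

*(b) Suppose that $D_j\ge\eta F_j^{1+t}$ for at least $k/2$ indices $j\in[k,2k)$. If $t>0$, then $F_{2k}\le(t\eta k/2)^{-1/t}$. If $t=0$, then $F_{2k}\le F_ke^{-\eta k/2}$.*

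*Proof.* (a) Cauchy–Schwarz gives $\sum_{n\le j<2n}\delta_j\le\sqrt{nF_n}$. For the second claim, use $n\vartheta_m(n)=(n\log^2n)^{1/m}$ and sum a geometric series.

(b) For $t>0$, convexity gives $F_{j+1}^{-t}-F_j^{-t}\ge tD_jF_j^{-1-t}$, which we sum over $j$. For $t=0$, each of the given indices satisfies $F_{j+1}\le e^{-\eta}F_j$. ∎

## B Proof of Theorem 1

Put $\beta_l=\nu$ for $l<L$, and $\beta_L=\rho$. At any moment of iteration $k+1$, write $\Lambda_l=\nu r_l$ for $l<L$, and $\Lambda_L=u^k+\rho r_L$. The block gradients are
$$\nabla_{b_l}L_\rho=-\Lambda_l\mathbf 1,\qquad\nabla_{W_l}L_\rho=-\Lambda_la_{l-1}^T,\qquad\nabla_{a_l}L_\rho=\nu e_l-W_{l+1}^T\Lambda_{l+1}.$$

**Property 1.** We add up the changes in $L_\rho$, writing $\Delta$ for the change in one update.

- An accepted gradient step decreases $L_\rho$ by at least $\frac12\langle t\circ d,d\rangle\ge\frac{c_0}2\|d\|^2$. Since $L_\rho$ is quadratic in the block, acceptance also gives $\langle t\circ d,d\rangle\ge\beta_l\|\Delta q_l\|^2$ for the $q_l$ that changes.
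- A bias update decreases $L_\rho$ by $\frac{\beta_l}2\|\Delta q_l\|^2=\frac{\beta_lN}2\|\Delta b_l\|^2$.
- An update of a hidden $z_l$ does not increase $L_\rho$.
- By Lemma 1, each update of $z_L$ decreases $L_\rho$ by at least $\frac\rho2\|\Delta z_L\|^2+\|\Delta\nabla R\|^2$.
- The dual update increases $L_\rho$ by $\|\Delta u\|^2/\rho\le2\sum\|\Delta\nabla R\|^2$, where the sum is over the two updates of $z_L$.

Since $\|\Delta\nabla R\|^2\le\frac14\|\Delta z_L\|^2$, the last two items together give a decrease of at least $\frac14\sum\|\Delta z_L\|^2$. All the stated bounds on the updates follow. Under Assumption 2, the first item also gives $\alpha_{l-1}\|\Delta W_l\|\lesssim\delta_k$ and $\omega_{l+1}\|\Delta a_l\|\lesssim\delta_k$. So each update changes $S$ by $O(\delta_k)$.

At the end of an iteration $u=-\nabla R(z_L)$. Lemma 1 gives
$$R(q_L)\le R(z_L)+\langle u,r_L\rangle+\tfrac14\|r_L\|^2,\qquad|\langle u,r_L\rangle|\le\tfrac12R(z_L)+\tfrac12\|r_L\|^2.$$
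These inequalities imply (1). The second also implies (2), because $r_L^{k+1}=(u^{k+1}-u^k)/\rho=O(\delta_k)$ and $F_k=F_{k+1}+D_k$.

**Property 2.** Let $l<L$, and let $\bar a_l$ be the value of $a_l$ after its backward update. The backward update of $z_l$ uses $(q_l^k,\bar a_l)$, and the forward update uses $(q_l^{k+1},\bar a_l)$. Put $\tilde e_l=\bar a_l-f(z_l^{k+1})$. Applying Lemma 2 to each entry gives
$$\|r_l\|\le\|\tilde e_l\|,\qquad\|\lambda_l-\nu\sigma_l\circ\tilde e_l\|\lesssim\delta,\qquad\|\tilde e_l\|^2\le\langle\tilde e_l,\bar a_l-\sigma_l\circ q_l\rangle.$$
We have $e_l-\tilde e_l=a_l-\bar a_l=O(\delta)$. Also $\|e_l\|\lesssim1$ by (1), and $\|a_l\|+\|q_l\|\lesssim S$. This proves (5) and the second part of (4). It also shows that $\|\lambda_l\|\lesssim1$, which holds for $l=L$ by Lemma 1.

Between the two updates of $z_l$, Property 1 gives $\Lambda_l=\lambda_l+O(\delta)$ for every $l\le L$. The forward updates of $a_{l-1}$ (for $l\ge2$), $W_l$ and $b_l$ all fall in this interval.

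After the bias update, $\Lambda_l\mathbf 1=0$. At the forward update of $W_l$, the matrix $a_{l-1}$ has its final value, and the gradient has norm at most $c_1\alpha_{l-1}^2\|\Delta W_l\|\lesssim\alpha_{l-1}\delta$. This proves (3).

Likewise, the gradient at the forward update of $a_l$ has norm $O(\omega_{l+1}\delta)$. Replacing its three ingredients by the final $e_l$, the final $W_{l+1}$ and $\lambda_{l+1}$ changes it by $O(\omega_{l+1}\delta)$. This proves the first part of (4).

**Property 3.** By (3),
$$|\langle\lambda_l,W_la_{l-1}\rangle|+|\langle\lambda_l,q_l\rangle|\lesssim S\delta.\tag{15}$$
By (4) and (5),
$$\nu\|e_l\|^2\le\langle\lambda_{l+1},W_{l+1}a_l\rangle-\langle\lambda_l,q_l\rangle+O(S\delta)\lesssim S\delta.$$
Since $P\lesssim\sum_l\|e_l\|^2+D$ by (5), we get $P\lesssim S\delta$.

Next, (4) gives $\|e_l\|+\|\lambda_l\|\lesssim\omega_{l+1}(\|\lambda_{l+1}\|+\delta)$. Starting from $\|\lambda_L\|\le2R$, downward induction gives $\|e_l\|\lesssim S^{L-1}(R+\delta)$. This completes (6).

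Finally, with $p$ the softmax of $z_L$,
$$\langle u,q_L\rangle=\sum_i\sum_{j\ne y_i}p_{ji}\big((q_L)_{y_ii}-(q_L)_{ji}\big)\ge\mu_kG.\tag{16}$$
Now (7) follows from (15) and $R\lesssim G$. ∎

## C Proof of Theorem 4

**The run.** Let $y=(1,2)$ and $d=L-m+1$. Put
$$J=\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix},$$
so that $J^2=J$, $J\mathbf 1=0$ and $\|J\|=1$. Sans-serif letters denote coefficients of $J$. We consider states of the following form.

- For $l\le d$: $W_l=0$, $b_l=-2\cdot\mathbf 1$ and $z_l=-2\cdot\mathbf{11}^T$. Also $a_l=0$ for $1\le l<d$, and $a_d=\mathsf a_dJ$.
- For $d<l<L$: $W_l=\mathsf w_lJ$, $b_l=2\cdot\mathbf 1$, $z_l=2\cdot\mathbf{11}^T+\mathsf z_lJ$ and $a_l=2\cdot\mathbf{11}^T+\mathsf a_lJ$.
- In the last layer: $W_L=\mathsf w_LJ$, $b_L=0$, $z_L=\mathsf z_LJ$ and $u=\mathsf uJ$.

Every such state has $\hat z_L=0$. We have $\mathsf q_l=\mathsf w_l\mathsf a_{l-1}$ for $l>d$, while $\mathsf r_d=0$ and $\mathsf e_d=\mathsf a_d$. Also $\nabla R(\mathsf zJ)=-g(\mathsf z)J$, where $g(\mathsf z)=2/(1+e^{\mathsf z})$. We identify $\Lambda_l$ and $\lambda_l$ with their coefficients of $J$.

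Start with $\mathsf w_l=w$ for all $l>d$, and $\mathsf a_d=3/w^{m-1}$. Set all higher residuals to zero, so that $\mathsf z_L=3$, and put $\mathsf u=g(3)$. Choose $w\ge2$ so large that $F_0\le1/4$.

Use the scalar step parameter $4\beta_l$ for $W_l$. For $a_l$, backtrack from any fixed scalar. If the gradient is a nonzero multiple of $J$, the value $t$ is accepted exactly when $t\ge\nu+\beta_{l+1}\mathsf w_{l+1}^2$. If the gradient is zero, the step parameter has no effect, and we may regard it as $\omega_{l+1}^2$.

**Invariants.** We claim that every update preserves the form of the state and the inequalities
$$\mathsf w_l\ge1\ \ (l>d),\qquad\mathsf r_l,\mathsf e_l\ge0\ \ (d\le l<L),\qquad\mathsf a_{L-1}\le2.$$
We also claim that $\Lambda_L\ge0$ between the two updates of $z_L$ in each iteration. These inequalities put all the hidden coefficients $\mathsf q_l,\mathsf z_l,\mathsf a_l$ in $[0,2]$. We check each kind of update.

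- The biases do not move, because $J\mathbf 1=0$. The blocks $W_l$ with $l\le d$ and $a_l$ with $l<d$ have zero gradient.
- For $l\le d$, each entry has $q=-2$ and $|a|\le1$. The unique minimizer is $z=-2$.
- For $d<l<L$, all entries of $q_l$ and $a_l$ are positive. The unique minimizer is $z_l=(q_l+a_l)/2$.
- An update of $z_L$ produces a multiple of $J$, with $\Lambda_L=g(\mathsf z_L)\in(0,2)$.
- For $l>d$, the update of $W_l$ is accepted, since $\mathsf a_{l-1}^2\le4$. It increases $\mathsf w_l$ by $\Lambda_l\mathsf a_{l-1}/(4\beta_l)\ge0$, and multiplies $\Lambda_l$ by $1-\mathsf a_{l-1}^2/4\ge0$.
- For $l\ge d$, the update of $a_l$ moves toward the exact minimizer without passing it. The conditions $\mathsf e_l\ge0$ and $\Lambda_{l+1}\ge0$ define an interval of values of $\mathsf a_l$. The minimizer is a weighted average of its endpoints, so both conditions persist.

It remains to check that $\mathsf a_{L-1}\le2$. Let $\mathsf w$ and $\mathsf a$ be the values of $\mathsf w_L$ and $\mathsf a_{L-1}$ at the start of an iteration. Let $h\le2$ be the value of $\Lambda_L/\rho$ after the first update of $z_L$. Since $\Lambda_L$ stays nonnegative, $\mathsf q_L\le\mathsf{wa}+h$ throughout the iteration. Before $\mathsf a_{L-1}$ moves, $\mathsf w_L$ increases to $\mathsf w+h\mathsf a/4$. Hence afterwards
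$$\mathsf a_{L-1}\le\frac{\mathsf{wa}+h}{\mathsf w+h\mathsf a/4}\le2,$$
where the last inequality is equivalent to $(2-\mathsf a)(\mathsf w-h/2)\ge0$.

The claim follows. Since all $\alpha_l$ stay bounded, Assumptions 1 and 2 hold.

**The margin.** After the first update of $z_L$ in iteration $k+1$,
$$\mathsf z_L=\mathsf q_L^k+(\Lambda_L-\mathsf u^k)/\rho\ge\mathsf q_L^k-2.$$
So $h\le2e^{2-\mathsf q_L^k}$. Since $e^h\le1+4h$ on $[0,2]$, we get $e^{\mathsf q_L^{k+1}}\le e^{\mathsf q_L^k}+8e^2$. Together with $F_k\le1/4$, this gives
$$1\le\mu_k\le\mathsf q_L^k\lesssim\log k\qquad(k\ge2).\tag{17}$$

**The upper bound.** We work at the end of iteration $k+1$. Put $\pi_l=\mathsf w_{l+1}\cdots\mathsf w_L$, with $\pi_L=1$. Unrolling the layers gives
$$\mathsf q_L=\sum_{l=d}^{L-1}\pi_l(\mathsf r_l+\mathsf e_l).\tag{18}$$
For $d<l<L$, both updates of $z_l$ take midpoints. So $\lambda_l$, $\nu\mathsf r_l$ and $\nu\mathsf e_l$ agree up to $O(\delta)$. By (4) and downward induction, each of these numbers lies within $C_2\pi_l\delta$ of $\pi_l\mathsf u$, for a constant $C_2$. The same holds for $\nu\mathsf e_d$ with $l=d$.

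The residuals are nonnegative, so (18) gives $P\lesssim(\mathsf u+\delta)\mathsf q_L$. Also $R\lesssim G=\mathsf u$. By (2) and (17),
$$F_k\lesssim(\mathsf u+\delta)\mathsf q_L.$$
If $\mathsf u\le2C_2\delta$, this gives $F_k\lesssim\delta\log k$.

Otherwise, all the numbers above are comparable to $\pi_l\mathsf u$. Then (18) gives $\mathsf q_L\asymp\pi_d^2\mathsf u$, and hence
$$F_k\lesssim\pi_d^2\mathsf u^2\asymp\mathsf q_L^2/\pi_d^2.$$
Choose $l>d$ with the smallest $\mathsf w_l$. Then $\mathsf w_l^{2(m-1)}\le\pi_d^2\lesssim\log^2k/F_k$. Moreover, $\mathsf q_l\ge(\pi_d/\pi_l)\mathsf e_d$, so (3) gives
$$F_k\lesssim\pi_d^2\mathsf u^2\lesssim\lambda_l\mathsf q_l=\mathsf w_l\lambda_l\mathsf a_{l-1}\lesssim\mathsf w_l\delta.$$
Combining the two cases,
$$D_k\gtrsim\min\left\{\frac{F_k^2}{\log^2k},\ \frac{F_k^{2+1/(m-1)}}{(\log k)^{2/(m-1)}}\right\}.$$
One of the two alternatives applies to at least half of the indices in $[k,2k)$. Lemma 3(b) gives $F_{2k}\lesssim\log^2k/k+\vartheta_m(k)$. By monotonicity, $F_k\lesssim\vartheta_m(k)$.

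**The lower bound.** Property 1 and Lemma 3(a) now give $\mathsf w_l^k\le B(k\log^2k)^{1/(2m)}$. The upper bound also gives $\mu_k\gtrsim\log k$. By (17), (18) and (1), the values after $k$ iterations satisfy $\mu_k\le\mathsf q_L\lesssim\pi_d\sqrt{F_k}$. Therefore
$$F_k\ge\frac{\log^2k}{B(k\log^2k)^{(m-1)/m}}=\frac{\vartheta_m(k)}B.\qquad∎$$

## D Proof of Theorem 5

We start the run at an index where $F_k<E_{\rm const}$, and take $\bar F=E_{\rm const}$. Let $\epsilon_i=1$ for the first class and $\epsilon_i=-1$ for the second. Choose $v,v_0$ with $\epsilon_i(v^Tx_i+v_0)\ge1$ for all $i$.

At the end of iteration $k+1$, let $w^T$ be the first row of $W_2$ minus the second, and let $b$ be the corresponding difference of the biases. The $i$-th column of $u$ is $\epsilon_ig_i(1,-1)^T$.

**A bound from separability.** By (4), for each hidden neuron $j$,
$$\nu(e_1)_{ji}=w_j\epsilon_ig_i+O(\omega_2\delta),\qquad(\lambda_1)_{ji}=(\sigma_1)_{ji}w_j\epsilon_ig_i+O(\omega_2\delta).$$
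By (3), $\sum_i(\lambda_1)_{ji}(v^Tx_i+v_0)=O(\delta)$. The main terms of this sum all have the sign of $w_j$, and their total has absolute value at least $s|w_j|G$. Hence
$$\|w\|G\lesssim\omega_2\delta.\tag{19}$$
It follows that $\|e_1\|\lesssim\omega_2\delta$. By (5), $P\lesssim S^2D$.

**The run is not stalled.** Property 1 and Cauchy–Schwarz give $S_k^2\le B(k+1)$. Since $\sum_kD_k<\infty$, there is a subsequence along which $S\delta\to0$. Along it $P\to0$, and $\|w\|\alpha_1G\to0$ by (19).

Suppose that $\lim F_k>0$. By (2) and Lemma 1, $G$ is eventually bounded away from zero along the subsequence. So $\|w\|\alpha_1\to0$ there. All the logit differences $w^T(a_1)_i+b$ are then within $o(1)$ of $b$. The loss of a sample is a 1-Lipschitz function of its logit difference, so $\liminf R(q_2)\ge E_{\rm const}$ along the subsequence. This contradicts (1). Hence $F_k\to0$.

**The run is not slow.** For large $k$ we have $\mu_k\ge1$. The logit differences then take both signs, which forces $|b|\le\|w\|\alpha_1$. By (16) and (3),
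$$G\le\langle u,q_2\rangle=w^T\sum_i\epsilon_ig_i(a_1)_i+b\sum_i\epsilon_ig_i\lesssim\|w\|\alpha_1\delta.$$
Multiplying by $G$ and using (19) gives $G^2\lesssim SD$. So (2) yields
$$F_k\lesssim\sqrt{S_kD_k}+S_k^2D_k.$$
By Theorem 3, $F_k$ decays polynomially. Lemma 3(a) then gives $S_k\le k^\zeta$ for some $\zeta<1/2$ and all large $k$. Thus
$$D_k\gtrsim\min\{k^{-\zeta}F_k^2,\ k^{-2\zeta}F_k\}.$$
By Lemma 3(b), there is $c>0$ such that
$$F_{2k}\lesssim k^{\zeta-1}+\exp(-ck^{1-2\zeta}).$$
Hence $F_k=o(\vartheta_2(k))$, and Theorem 3 shows that the run is fast. ∎
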